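\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{deff}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{obs}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Convergence without Compactness of Infinite-Dimensional Port-Hamiltonian Primal-Dual Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behaviour of the port-Hamiltonian primal-dual gradient dynamics for a linear control system with a strictly convex running cost. For costs with a globally Lipschitz gradient, Iftime and van der Schaft \cite{IS} proved strong convergence of those trajectories whose orbit is relatively compact. We assume no compactness, differentiability or growth condition, and we allow convex control constraints. If an optimal solution exists, then along every trajectory the state and the costate converge in $L^2$. The control converges in $L^r$ for all $1\le r<2$, and in $L^2$ on every set where the optimal control is bounded. Hence a bounded optimal control forces strong convergence from every initial value. Finally, we show that no integrability condition can replace boundedness. For $\dot x=u$ in the plane we construct a smooth cost with bounded, positive definite Hessian whose equilibrium is not even locally attractive in $L^2$. Its optimal control may blow up as slowly as one wishes.
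\end{abstract}

\section{Introduction}

The primal-dual gradient method \cite{AHU} searches for a saddle point of a Lagrangian by descending in the primal variables while ascending in the multipliers. In continuous time it has a port-Hamiltonian structure \cite{Stegink,Camlibel}. This makes it attractive for suboptimal Model Predictive Control, where an unfinished iterate of the optimizer is applied to the plant. For such a use one has to know whether, and in which norm, the iterates approach the optimal control.

For continuous-time optimal control the optimizer is infinite-dimensional. Gernandt and Schaller \cite{GS} formulated it as a maximal monotone port-Hamiltonian system and studied its stability under strong accretivity; see also \cite{GPS}. For bounded surjective constraint operators in Hilbert space, Niederl\"ander \cite{Nied} proved strong convergence when the objective is strongly convex. Van der Schaft \cite{vdS} wrote the optimizer as a system of partial differential equations. From a formal LaSalle argument he anticipated that strict convexity and controllability give convergence in suitable function spaces.

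The closest result is due to Iftime and van der Schaft \cite[Theorem 4]{IS}. They assume that the cost is strictly convex with a globally Lipschitz gradient and that an optimal solution exists. They prove that a trajectory converges in $L^2$ \emph{provided that its orbit is relatively compact}. Their criterion for compactness is an $H^1$ bound on the control along the whole trajectory, which they verify for a scalar cost that is quadratic in the control. This leaves open what happens to a general trajectory.

Relative to \cite{IS}, our contributions are the following. Theorem \ref{thm:wp} gives well-posedness without differentiability or growth assumptions. Theorem \ref{thm:conv} shows that \emph{every} trajectory converges, strongly in $L^2$ except for a possible concentration of the control near the null set of times where the optimal control $u_\star$ blows up. In particular, convergence is strong whenever $u_\star$ is bounded. This covers every problem with a piecewise continuous optimal control, with a bounded control set, or with a cost that is superlinear in the control. Corollary \ref{cor:exp} adds an exponential rate under a pointwise Hessian condition. Theorem \ref{thm:counter} shows that concentration does occur, for a controllable system satisfying all standing assumptions of \cite{IS}. Thus the compactness hypothesis of \cite[Theorem 4]{IS} cannot simply be deleted, and the range $r<2$ in Theorem \ref{thm:conv} is optimal.

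The convergence proof replaces the invariance principle by an estimate of the control equation at each fixed physical time. It also uses classical ideas: $L^1$ convergence from strict convexity, as in Visintin \cite{Visintin}; compactness of costates in the absence of state constraints, as in Rockafellar \cite{Rock}; and the weak convergence arguments of Opial \cite{Opial} and Pazy \cite{Pazy}. The mechanism of the counterexample, a slow rotation through an orthonormal sequence, goes back to Baillon \cite{Baillon} and Hundal \cite{Hundal}. Our task is to realize it in the primal-dual flow by a single smooth, strictly convex function of four real variables.

\textbf{Notation} We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T;\R^d)$. The characteristic function of $E$ is $1_E$. The subdifferential and the conjugate of a convex function $F$ are $\partial F$ and $F^*$. A dot is a derivative in physical time $t$, and a prime on a trajectory is a derivative in algorithmic time $\tau$.

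\section{Preliminaries}

\subsection{Port-Hamiltonian System Formulation}

Fix $T>0$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $x_0\in\R^n$ and $\Omega\subset\R^m$. For $z=(x,u)$ put $Lz:=\dot x-Ax-Bu$, and let
\[
\mathcal Z:=\{(x,u)\in H^1(0,T;\R^n)\times L^2(0,T;\R^m):\ x(0)=x_0,\ u\in\Omega\text{ a.e.}\}.
\]
The optimal control problem is
\begin{equation}\label{ocp}
\min\{\cJ(z):z\in\mathcal Z,\ Lz=0\},\qquad \cJ(z):=\int_0^TK(x(t),u(t))\,dt .
\end{equation}
Our only standing assumptions are the following.

\begin{ass}\label{a1}
$K:\R^n\times\R^m\to\R$ is strictly convex, and $\Omega$ is nonempty, closed and convex.
\end{ass}
\begin{ass}\label{a2}
The minimum in \eqref{ocp} is attained at some $z_\star=(x_\star,u_\star)$.
\end{ass}

Since $K$ has an affine minorant, $\cJ$ takes values in $(-\infty,+\infty]$. Fix $u^0\in\Omega$. The constant control $u^0$ has finite cost, so $\cJ(z_\star)<\infty$ and $z_\star$ is unique. Let $K_\Omega$ equal $K$ on $\R^n\times\Omega$ and $+\infty$ elsewhere.

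Let $X,U,P$ be symmetric positive definite matrices. The optimizer dynamics are
\begin{equation}\label{pde}
Xx'=-\dot p-A^\top p-a,\qquad Uu'=-B^\top p-b,\qquad Pp'=-\dot x+Ax+Bu,
\end{equation}
where $(a,b)\in\partial K_\Omega(x,u)$, $x(0,\tau)=x_0$ and $p(T,\tau)=0$. For differentiable $K$ and $\Omega=\R^m$ this is the incremental port-Hamiltonian system of \cite{vdS,IS}. Its state $\xi=(x,u,p)$ belongs to
\[
\cX_\Omega:=\{\xi\in\cX:u\in\Omega\text{ a.e.}\},\qquad \cX:=L^2(0,T;\R^{n}\times\R^m\times\R^n).
\]
We set $W:=\operatorname{diag}(X,U,P)$ and $\|\xi\|_W^2:=\langle W\xi,\xi\rangle$.

\subsection{Functional Analytic Preliminaries}

\begin{thm}[{\cite[Propositions 2.2 and 2.5, Lemme 2.4, Th\'eor\`eme 3.1]{Brezis}}]\label{thm:brezis}
A monotone operator $\mathcal A$ on a real Hilbert space is maximal if and only if $I+\mathcal A$ is onto. In that case:
\begin{enumerate}
\item[(a)] Its graph is sequentially closed in the weak$\times$strong topology, and its sum with an everywhere defined monotone Lipschitz map is maximal monotone.
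\item[(b)] For $\xi_0\in D(\mathcal A)$ there is a unique Lipschitz $\xi:[0,\infty)\to D(\mathcal A)$ with $\xi(0)=\xi_0$ and $-\xi'\in\mathcal A\xi$ a.e. Its right derivative exists and satisfies this inclusion for every $\tau$, and has nonincreasing norm.
\item[(c)] The solution maps extend to a semigroup of contractions on $\overline{D(\mathcal A)}$.
\end{enumerate}
\end{thm}

We also use two standard facts. First, if $F$ is proper, convex and lower semicontinuous, then $z\mapsto\int_0^TF(z)\,dt$ is weakly lower semicontinuous on $L^1$. Second, the Moreau envelopes
\[
K_\lambda(z):=\min_{\zeta}\bigl\{K_\Omega(\zeta)+|z-\zeta|^2/(2\lambda)\bigr\},\qquad 0<\lambda\le1,
\]
are convex with Lipschitz gradient and increase to $K_\Omega$ as $\lambda\downarrow0$. They satisfy $|\nabla K_\lambda(z)|\le|g|$ for $g\in\partial K_\Omega(z)$, and $K_\lambda(z)\ge-c(1+|z|)$ with $c$ independent of $\lambda$.

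Strict convexity will enter through the following estimate.

\begin{lemma}\label{lem:strict}
For $\eps>0$ the function
\[
\mu_\eps(\hat z):=\min_{|h|=\eps}\{K(\hat z+h)+K(\hat z)-2K(\hat z+h/2)\}
\]
is positive and continuous. If $g\in\partial K_\Omega(\hat z)$, $z\in\R^n\times\Omega$ and $|z-\hat z|\ge\eps$, then
\[
K(z)-K(\hat z)-g^\top(z-\hat z)\ge\mu_\eps(\hat z)\,|z-\hat z|/\eps .
\]
\end{lemma}
\begin{proof}
The first claim holds because $K$ is continuous and strictly convex and the sphere is compact. The left-hand side, denoted $D(z)$, is convex and nonnegative on $\R^n\times\Omega$ and vanishes at $\hat z$. With $h=\eps(z-\hat z)/|z-\hat z|$ we get $D(z)\ge D(\hat z+h)|z-\hat z|/\eps$ and $D(\hat z+h)\ge D(\hat z+h)-2D(\hat z+h/2)\ge\mu_\eps(\hat z)$.
\end{proof}

\section{Well-posedness of the optimizer dynamics}

Without a growth condition, $K_x(x,u)$ need not be square integrable \cite[Example 1]{IS}. We therefore ask only that the sum $\dot p+a$ be in $L^2$.

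\begin{deff}\label{def:M}
For $\xi=(x,u,p)$ and $f=(f_1,f_2,f_3)$ in $\cX$, write $f\in\cM\xi$ if $x\in H^1$, $x(0)=x_0$, $p\in W^{1,1}$, $p(T)=0$, $f_3=L(x,u)$, and
\[
g=(a,b):=(f_1-\dot p-A^\top p,\ f_2-B^\top p)\in\partial K_\Omega(x,u)\quad\text{a.e.}
\]
Replacing $K_\Omega$ by $K_\lambda$ defines $\cM_\lambda$ for $0<\lambda\le1$. We put $\cM_0:=\cM$.
\end{deff}

Then \eqref{pde} reads $W\xi'+\cM\xi\ni0$. If $\nabla K$ is Lipschitz and $\Omega=\R^m$, then $a\in L^2$ and $p\in H^1$, and we recover the operator of \cite{IS} up to a translation in $x$.

Let $f\in\cM\xi$, $z=(x,u)$ and $\tilde z\in\mathcal Z$. The subgradient inequality and integration by parts give
\begin{equation}\label{vi}
\cJ(z)-\cJ(\tilde z)\le\int_0^Tg^\top(z-\tilde z)\,dt=\langle(f_1,f_2),z-\tilde z\rangle+\langle p,f_3-L\tilde z\rangle .
\end{equation}
The integral exists because $a\in L^1$, $b\in L^2$ and the states are bounded. The choice $\tilde z\equiv(x_0,u^0)$ shows that $\cJ(z)<\infty$. If also $\tilde f\in\cM\tilde\xi$, adding the two identities yields
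\begin{equation}\label{mono}
\langle f-\tilde f,\xi-\tilde\xi\rangle=\int_0^T(g-\tilde g)^\top(z-\tilde z)\,dt\ge0 .
\end{equation}

\subsection{Compactness of states and costates}

\begin{lemma}\label{lem:comp}
Fix $M>0$, and consider all $\lambda\in[0,1]$ and $f\in\cM_\lambda\xi$ with $\|\xi\|+\|f\|\le M$. The corresponding functions $x$ are bounded in $H^1$, the functions $b$ are bounded in $L^2$, and the functions $a$ are uniformly integrable. The pairs $(x,p)$ form a relatively compact subset of $C([0,T];\R^{2n})$.
\end{lemma}
\begin{proof}
The bounds on $x$ and $b$ follow from Definition \ref{def:M}; say $|x|\le M_1$. For $R>0$ let $C_R:=\max\{|K(y,u^0)|:|y|\le M_1+R\}$. Where $a\ne0$, test the subgradient inequality with the point $(x+Ra/|a|,u^0)$. This gives
\[
R|a|\le C_R+c(1+|z|)+|b|\,|u-u^0| .
\]
Hence $\int_E|a|\,dt\le(C_R|E|+C)/R$ for measurable $E$, with $C$ independent of $R$ and $\lambda$. This is uniform integrability. Since $\dot p=f_1-A^\top p-a$ and $p(T)=0$, the functions $p$ are uniformly bounded and equicontinuous. The Arzel\`a--Ascoli theorem completes the proof.
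\end{proof}

\subsection{Global solutions in algorithmic time}

\begin{prn}\label{prn:max}
The operator $\cM$ is maximal monotone on $\cX$, and $\overline{D(\cM)}=\cX_\Omega$.
\end{prn}
\begin{proof}
See Appendix \ref{app:max}.
\end{proof}

\begin{thm}\label{thm:wp}
For $\xi_0\in D(\cM)$ the inclusion $W\xi'+\cM\xi\ni0$ has a unique Lipschitz solution on $[0,\infty)$ with $\xi(0)=\xi_0$. For every $\tau$, the set $\cM\xi(\tau)$ contains an element whose norm is bounded independently of $\tau$. The solution maps extend to a semigroup $S_W$ on $\cX_\Omega$ which is contractive for $\|\cdot\|_W$.
\end{thm}
\begin{proof}
A relation $\mathcal N$ is monotone for $\langle\cdot,\cdot\rangle$ exactly when $W^{-1}\mathcal N$ is monotone for $\langle W\cdot,\cdot\rangle$. Thus $W^{-1}\cM$ is maximal monotone for the latter inner product, and Theorem \ref{thm:brezis} applies.
\end{proof}

\section{Convergence}

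We begin with the equilibria and with the set $\Sigma$ of those $t\in[0,T]$ on whose every neighbourhood $u_\star$ is essentially unbounded.

\begin{prn}\label{prn:eq}
\begin{enumerate}
\item[(a)] If $0\in\cM(x,u,p)$, then $(x,u)$ solves \eqref{ocp}. This does not require Assumption \ref{a2}.
\item[(b)] There is an equilibrium $(x_\star,u_\star,p_\star)$. It is unique if $K$ is differentiable in $x$.
\item[(c)] $\Sigma$ is closed and has measure zero. If $\Omega$ is bounded, or if $K(0,u)/|u|\to\infty$ as $|u|\to\infty$ in $\Omega$, then $\Sigma=\varnothing$, that is, $u_\star\in L^\infty$.
\end{enumerate}
\end{prn}
\begin{proof}
See Appendix \ref{app:eq}.
\end{proof}

\subsection{Dissipation of the shifted Hamiltonian}

Let $\xi(\tau)=S_W(\tau)\xi_0$ with $\xi_0\in D(\cM)$. Let $\xi_\star$ be any equilibrium, with subgradient $g_\star=(a_\star,b_\star)$ as in Definition \ref{def:M}. Put
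\[
(y,v,q):=\xi-\xi_\star,\qquad V:=\tfrac12\|\xi-\xi_\star\|_W^2,\qquad D:=K(z)-K(z_\star)-g_\star^\top(z-z_\star)\ge0 .
\]
Here $V$ is the shifted Hamiltonian. By \eqref{mono} and the subgradient inequality at $z$,
\begin{equation}\label{diss}
V'(\tau)=-\int_0^T(g-g_\star)^\top(z-z_\star)\,dt\le-\int_0^TD(t,\tau)\,dt\quad\text{for a.e. }\tau .
\end{equation}
So $V$ is nonincreasing and the orbit is bounded.

\begin{prn}\label{prn:weak}
If $\xi_0\in D(\cM)$, then there is an equilibrium $\xi_\star$ such that $(x(\tau),p(\tau))\to(x_\star,p_\star)$ uniformly on $[0,T]$, and $u(\tau)\to u_\star$ in $L^1$ and weakly in $L^2$.
\end{prn}
\begin{proof}
Let $M:=\sup_\tau\|z(\tau)-z_\star\|$ and $\eps,\mu>0$. Split $[0,T]$ into the set where $|z-z_\star|<\eps$, the set where $\mu_\eps(z_\star)<\mu$, and the rest. Lemma \ref{lem:strict} and \eqref{diss} give
\[
\|z(\tau)-z_\star\|_{L^1}\le\eps T+M\,\bigl|\{t:\mu_\eps(z_\star(t))<\mu\}\bigr|^{1/2}-\frac\eps\mu V'(\tau)
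\]
for a.e.\ $\tau$. Integrate over $[\tau,\tau+1]$, and let $\tau\to\infty$, then $\mu\to0$, then $\eps\to0$. Since $V$ has a limit, we obtain $\int_\tau^{\tau+1}\|z(s)-z_\star\|_{L^1}\,ds\to0$. The integrand is Lipschitz, so $z(\tau)\to z_\star$ in $L^1$, and hence weakly in $L^2$.

By Theorem \ref{thm:wp}, Lemma \ref{lem:comp} applies to the orbit. Therefore $x(\tau)\to x_\star$ uniformly and weakly in $H^1$, and the functions $p(\tau)$ form a relatively compact set in the uniform norm. Moreover $Lz(\tau)$ is bounded and tends weakly to $Lz_\star=0$. From $Pp'=-Lz$ we get $p(\tau+s)-p(\tau)\rightharpoonup0$ for each $s\ge0$.

Suppose that $\tau_k\to\infty$ and $p(\tau_k)\to\hat p$ uniformly. Then $\xi(\tau_k+s)\rightharpoonup\hat\xi:=(z_\star,\hat p)$ for each $s$. For $f\in\cM\eta$ and $S>0$, monotonicity gives
\[
\tfrac12\|\xi(\tau_k+S)-\eta\|_W^2-\tfrac12\|\xi(\tau_k)-\eta\|_W^2\le\int_0^S\langle f,\eta-\xi(\tau_k+s)\rangle\,ds .
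\]
The left-hand side is bounded below independently of $k$ and $S$. Letting $k\to\infty$ and then $S\to\infty$ yields $\langle f,\eta-\hat\xi\rangle\ge0$. By maximality, $0\in\cM\hat\xi$.

If $\hat\xi_1$ and $\hat\xi_2$ are two such limits, then both $\|\xi(\tau)-\hat\xi_i\|_W$ converge by \eqref{diss}. Hence $\langle W\xi(\tau),\hat\xi_1-\hat\xi_2\rangle$ converges. Computing its limit along the two sequences gives $\hat\xi_1=\hat\xi_2$. Thus $p(\tau)$ converges uniformly.
\end{proof}

\subsection{Convergence of all orbits}

We can now prove the main result.

\begin{thm}\label{thm:conv}
Let Assumptions \ref{a1} and \ref{a2} hold. For every $\xi_0\in\cX_\Omega$ there is an equilibrium $\xi_\star=(x_\star,u_\star,p_\star)$ such that $(x,u,p)(\tau)=S_W(\tau)\xi_0$ has the following properties as $\tau\to\infty$.
\begin{enumerate}
\item[(i)] $x(\tau)\to x_\star$ and $p(\tau)\to p_\star$ in $L^2$, and uniformly if $\xi_0\in D(\cM)$.
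\item[(ii)] $u(\tau)\to u_\star$ weakly in $L^2$ and strongly in $L^r$ for $1\le r<2$.
\item[(iii)] $u(\tau)\to u_\star$ in $L^2(E)$ for every measurable $E\subset[0,T]$ with $u_\star\in L^\infty(E)$. If also $\xi_0\in D(\cM)$ and the initial control is in $L^\infty(E)$, the convergence holds in $L^\infty(E)$.
\end{enumerate}
In particular, if $u_\star\in L^\infty(0,T;\R^m)$, then $\|S_W(\tau)\xi_0-\xi_\star\|\to0$ for every $\xi_0\in\cX_\Omega$.
\end{thm}
\begin{proof}
First let $\xi_0\in D(\cM)$, and take $\xi_\star$ from Proposition \ref{prn:weak}. Then (i) holds, and (ii) follows by interpolation between $L^1$ and $L^2$.

Let $E$ be as in (iii). For a.e.\ $t\in E$ and all $\tau$, the points $z_\star(t)$ and $(x(t,\tau),u_\star(t))$ lie in a fixed open ball. Let $\Lambda$ be a Lipschitz constant of $K$ on this ball. As $a_\star(t)$ is a subgradient of $K(\cdot,u_\star(t))$ at $x_\star(t)$, we have $|a_\star|\le\Lambda$ on $E$. Testing $(a,b)\in\partial K_\Omega(x,u)$ with the point $(x,u_\star)$ eliminates $a$ and gives, on $E$,
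\[
(b-b_\star)^\top v\ge K(x,u)-K(x,u_\star)-b_\star^\top v
=D+K(z_\star)-K(x,u_\star)+a_\star^\top y\ge D-2\Lambda|y| .
\]
Since $\xi$ is Lipschitz in $\tau$, Fubini's theorem provides a representative of $v$ that is locally absolutely continuous in $\tau$ for a.e.\ $t$. The control equation is $Uv'=-B^\top q-(b-b_\star)$. Hence $Q:=v^\top Uv$ satisfies
\begin{equation}\label{pointwise}
\tfrac12Q'\le-D+2\Lambda|y|+|B^\top q|\,|v|\qquad\text{a.e. on }E\times(0,\infty).
\end{equation}

Fix $\eps>0$. Because $z_\star$ is bounded on $E$, there is $\mu>0$ with $\mu_\eps(z_\star)\ge\mu$ a.e.\ on $E$. By (i) there is $\tau_\eps$ such that $2\Lambda|y|\le\mu/4$ and $|B^\top q|\le\mu/(4\eps)$ for all $t$ and all $\tau\ge\tau_\eps$. For such $\tau$, wherever $|v|\ge\eps$, Lemma \ref{lem:strict} and \eqref{pointwise} give
\[
\tfrac12Q'\le-\frac{3\mu|v|}{4\eps}+\frac\mu4\le-\frac\mu2 .
\]
Consequently, for a.e.\ $t\in E$ and all $\tau\ge\tau_\eps$,
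\begin{equation}\label{barrier}
Q(t,\tau)\le\max\bigl\{\lambda_{\max}(U)\eps^2,\ Q(t,\tau_\eps)-\mu(\tau-\tau_\eps)\bigr\}.
\end{equation}
Since $Q(\cdot,\tau_\eps)\in L^1$, dominated convergence gives $\limsup_\tau\int_EQ\,dt\le T\lambda_{\max}(U)\eps^2$. As $\eps$ is arbitrary, $v\to0$ in $L^2(E)$. If the initial control is bounded on $E$, then \eqref{pointwise}, $D\ge0$ and Gronwall's inequality show that $Q(\cdot,\tau_\eps)\in L^\infty(E)$. Then \eqref{barrier} gives convergence in $L^\infty(E)$.

Now let $\xi_0\in\cX_\Omega$. Choose $\xi_0^k\in D(\cM)$ with $\xi_0^k\to\xi_0$, and let $\xi_\star^k$ be the corresponding weak limits. Contractivity gives $\|\xi_\star^k-\xi_\star^l\|_W\le\|\xi_0^k-\xi_0^l\|_W$, so $\xi_\star^k$ converges to an equilibrium $\xi_\star$. Furthermore $S_W(\tau)\xi_0^k-\xi_\star^k\to S_W(\tau)\xi_0-\xi_\star$ in $\cX$, uniformly in $\tau$. The assertions for $\xi_0$ follow.
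\end{proof}

\begin{obs}
A weakly convergent trajectory with a relatively compact orbit converges strongly, so Theorem \ref{thm:conv} contains \cite[Theorem 4]{IS}. The $H^1$ bound of \cite[Corollary 2]{IS} along a single trajectory implies $u_\star\in H^1$, and therefore strong convergence of all trajectories. In general, (iii) applies to every compact subset of $[0,T]\setminus\Sigma$. By (ii), the plant state produced by the input $u(\tau)$ always converges uniformly to $x_\star$.
\end{obs}

An exponential estimate uniform in the initial value can fail \cite[Example 3]{IS}. On a dense set of initial values, however, the exponent can be chosen uniformly.

\begin{cor}\label{cor:exp}
Let $K\in C^2$ have an everywhere positive definite Hessian, and let $u_\star\in L^\infty$. There is $\omega>0$ such that every $\xi_0\in D(\cM)$ with bounded control component satisfies $\|S_W(\tau)\xi_0-\xi_\star\|\le C(\xi_0)e^{-\omega\tau}$ for $\tau\ge0$.
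\end{cor}
\begin{proof}
By Theorem \ref{thm:conv}, $|z-z_\star|\le1$ a.e.\ for all large $\tau$. Moreover $\partial K_\Omega=\nabla K+\{0\}\times N_\Omega$, where the normal cone $N_\Omega$ is monotone. So for large $\tau$ we have $V'\le-\alpha\|z-z_\star\|^2$ and $\|a-a_\star\|\le C\|z-z_\star\|$. Here and below the positive constants are independent of $\xi_0$.

We add a cross term to $V$, as is customary in finite dimensions \cite{QuLi}. Let $\mathcal Rq=\zeta$ solve $\dot\zeta=A\zeta-q$, $\zeta(0)=0$. Integration by parts, with $q(T)=0$ and $y(0)=0$, gives $\langle\dot q+A^\top q,\mathcal Rq\rangle=\|q\|^2$ and $\|\mathcal RP^{-1}\dot y\|\le C\|y\|$. Therefore
\begin{align*}
\langle Xy,\mathcal Rq\rangle'&=-\|q\|^2-\langle a-a_\star,\mathcal Rq\rangle+\langle Xy,\mathcal RP^{-1}(-\dot y+Ay+Bv)\rangle\\
&\le-\tfrac12\|q\|^2+C\|z-z_\star\|^2 .
\end{align*}
For small fixed $\gamma>0$, the function $V_\gamma:=V+\gamma\langle Xy,\mathcal Rq\rangle$ is comparable to $V$ and satisfies $V_\gamma'\le-2\omega V_\gamma$ for large $\tau$, with $\omega>0$ independent of $\xi_0$.
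\end{proof}

\begin{exmp}
Let $n=m=1$ and $K(x,u)=e^x+|u|+u^4$, with any $A,B,x_0$ and any nonempty closed interval $\Omega$. This cost is not differentiable, not strongly convex, and not of quadratic growth. An optimal pair exists by coercivity and weak lower semicontinuity, and $u_\star$ is bounded by Proposition \ref{prn:eq}. Hence every trajectory converges strongly to the unique equilibrium.
\end{exmp}

\subsection{Orbits that are not relatively compact}

In this subsection
\[
T=1,\quad n=m=2,\quad A=0,\quad B=I,\quad x_0=(1,0),\quad \Omega=\R^2,\quad W=I .
\]

\begin{thm}\label{thm:counter}
Let $w\in H^1(0,1)\cap C^\infty([0,1))$ satisfy $w(0)=0$ and $\dot w(t)\to+\infty$ as $t\to1$. There is $K\in C^\infty(\R^4)$, with bounded and everywhere positive definite Hessian, such that:
\begin{enumerate}
\item[(a)] the optimal pair is $x_\star=(e^t,w)$, $u_\star=(e^t,\dot w)$;
\item[(b)] for all $r\in(0,1]$ and $\eps>0$ there is $\xi_0\in D(\cM)$ with
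\[
\|\xi_0-\xi_\star\|\le r+\eps,\qquad \|u(\tau)-u_\star\|\ge r-\eps\quad\text{for all }\tau\ge0 .
\]
\end{enumerate}
\end{thm}

This problem satisfies Assumptions 1--4 of \cite{IS}, and $\Sigma=\{1\}$. Given any nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, one can let $\dot w$ grow so slowly that $\int_0^1\Phi(|u_\star|)\,dt<\infty$.

The idea is to pass a narrow pulse in the control, almost without loss of $L^2$ norm, through shorter and shorter intervals accumulating at $t=1$. The coordinate $x_1$ serves as a clock that tells the cost where to act.

\emph{Feasible perturbations.} For $v\in L^2(0,1)$ put $y(t):=\int_0^tv$ and
\[
z[v]:=(x_1,x_2,u_1,u_2)=(e^t,\ w+y,\ e^t,\ \dot w+v).
\]
Let $\cV:=\{v:v\ge-1\text{ a.e.},\ \|v\|_{L^1}\le1\}$, so that $|y|\le1$ for $v\in\cV$. For $F:\R^4\to\R$ with Lipschitz gradient define
\[
\Gamma_F[v](t)=(\Gamma_F^1[v],\Gamma_F^2[v])(t):=F_u(z[v](t))+\int_t^1F_x(z[v](s))\,ds .
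\]

\emph{Ridge sums.} A \emph{ridge sum} is a finite sum
\begin{equation}\label{ridge}
F=c_0(x_1)+\sum_{l\ge1}\Psi_l\bigl(\alpha_lx_2-\beta_lu_2+c_l(x_1)\bigr),
\end{equation}
where the $\Psi_l$ are convex, and all $\Psi_l$ and $c_l$ are smooth on $\R$ with bounded derivatives of every positive order. We call $F$ \emph{curved} at a point if two terms with linearly independent $(\alpha_l,\beta_l)$ have $\Psi_l''>0$ there. Every smooth function of $t\in[0,1]$ can be written as $c(e^t)$ with $c\in C_c^\infty(\R)$. We use this to specify the offsets $c_l$.

\emph{The pulses.} For $N\ge2$ put
\begin{gather*}
h_N:=4^{-N^2},\qquad \rho_N:=(h_{N+1}/h_N)^{1/2}=2^{-2N-1},\qquad t_N:=1-\sum_{l\ge N}h_l,\\
I_N:=[t_N,t_{N+1}],\qquad E_N:=[t_N-h_{N+1},t_N],\qquad E_N':=[t_N-2h_{N+1},t_N-h_{N+1}].
\end{gather*}
The functions $\phi_N:=h_N^{-1/2}1_{I_N}$ are orthonormal. Enumerate the pairs $(N,j)$ with $1\le j\le2^N$ lexicographically by $k=1,2,\dots$. From now on $(N,j)$ is the pair belonging to $k$. With $\theta_j:=j\pi2^{-N-1}$, define
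\begin{align*}
d_k&:=\sin\theta_j\,\phi_N-\cos\theta_j\,\phi_{N+1},\\
\cV_k&:=\{\varrho(\cos\theta\,\phi_N+\sin\theta\,\phi_{N+1})-2^{-k}1_{E_N'}:\ 0\le\varrho\le1,\ \theta_{j-1}\le\theta\le\theta_j\}\subset\cV .
\end{align*}

The first lemma provides terms that each turn the pulse by one small angle and then become inactive. The second provides strict convexity.

\begin{lemma}\label{lem:F}
For every $k$ there is a ridge sum $F_k$ such that:
\begin{enumerate}
\item[(a)] $\Gamma_{F_k}[v]=0$ if $v=0$, or if $v\in\cV_l$ with $l>k$;
\item[(b)] $\|\Gamma^2_{F_k}[v]-d_k\|\le2\rho_N$ if $v\in\cV_k$ and $\langle d_k,v\rangle\ge7\rho_N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:G}
There are ridge sums $G_i$, $i\ge3$, such that:
\begin{enumerate}
\item[(a)] $\Gamma_{G_i}[v]=0$ if $v\in\cV$ vanishes on $[0,1-1/i]$;
\item[(b)] at every point of $\R^4$ some $G_i$ is curved.
\end{enumerate}
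\end{lemma}

These lemmas are proved in Appendices \ref{app:F} and \ref{app:G}.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\emph{Step 1: the cost.} Let $C_k\ge1$ be a common bound for $|F_k(0)|$, for the partial derivatives of $F_k$ of orders $1,\dots,k+1$, for $\sup_v\|\Gamma_{F_k}[v]\|$, and for the number $\|c_0''\|_\infty+\sum_l\|\Psi_l'\|_\infty\|c_l''\|_\infty$ formed from \eqref{ridge}. Define $\widetilde C_i$ in the same way for $G_i$. Choose $k_i$ such that all elements of $\cV_l$, $l\ge k_i$, vanish on $[0,1-1/i]$. Define recursively
\[
\Theta_k:=\sum_{l<k}\frac1{\eps_l},\qquad \eps_k:=\frac{2^{-k}}{C_k^2(1+\Theta_k)},\qquad\text{and then}\qquad \delta_i:=\frac{2^{-i}}{\widetilde C_i(1+\Theta_{k_i})}.
\]
Set
\[
K:=x_1^2+(u_1-e)^2+\sum_{k\ge1}\eps_kF_k+\sum_{i\ge3}\delta_iG_i .
\]
The series converge at $0$, and their derivatives of each positive order converge uniformly. So $K$ is smooth and its Hessian is bounded.

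We have $\sum\eps_kC_k+\sum\delta_i\widetilde C_i\le5/4$. Therefore
\[
\zeta^\top\nabla^2K\,\zeta\ge\tfrac34\zeta_{x_1}^2+2\zeta_{u_1}^2+\sum_i\delta_i\sum_l\Psi_l''\,\bigl(c_l'\zeta_{x_1}+\alpha_l\zeta_{x_2}-\beta_l\zeta_{u_2}\bigr)^2,
\]
where the inner sum runs over the terms of $G_i$. By Lemma \ref{lem:G}(b), this is positive for $\zeta\ne0$. Together with \eqref{mono}, the bound also gives
\begin{equation}\label{strongu1}
\langle\cM\xi-\cM\tilde\xi,\xi-\tilde\xi\rangle\ge2\|u_1-\tilde u_1\|^2 .
\end{equation}

Put $p[v](t):=\int_t^1K_x(z[v](s))\,ds$ and $\eta[v]:=(z[v],p[v])\in D(\cM)$. The first two terms of $K$ do not contribute to $\Gamma_K$, since $2(e^t-e)+\int_t^12e^s\,ds=0$. Hence
\begin{equation}\label{Meta}
\cM\eta[v]=(0,\Gamma_K[v],0),\qquad \Gamma_K[v]=\sum_k\eps_k\Gamma_{F_k}[v]+\sum_i\delta_i\Gamma_{G_i}[v].
\end{equation}
The two lemmas give $\Gamma_K[0]=0$. Thus $\xi_\star=\eta[0]$ is the equilibrium, and (a) follows from Proposition \ref{prn:eq}(a).

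Since $\nabla K$ is Lipschitz, the state and costate components of $\eta[v]$ are Lipschitz functions of $v$ \emph{from $L^1$ into $L^2$}. Let $C$ be a Lipschitz constant for this pair. This matters because $\|\phi_N\|_{L^1}=h_N^{1/2}$ is summable.

\emph{Step 2: a comparison path.} Fix $r\in(0,1]$ and a large $N_0$, and let $k_0$ belong to $(N_0,1)$. Below, $o(1)$ refers to $N_0\to\infty$ and is uniform in $\tau$. Put $r_{k_0}:=r$ and, for $k\ge k_0$,
\begin{gather*}
r_{k+1}:=r_k\cos(\pi2^{-N-1}),\qquad \lambda_k:=r_k\sin(\pi2^{-N-1}),\\
v_k:=r_k(\cos\theta_{j-1}\,\phi_N+\sin\theta_{j-1}\,\phi_{N+1}).
\end{gather*}
Then $v_{k+1}=v_k-\lambda_kd_k$, and $v_{k+1}$ is orthogonal to $d_k$. This includes the case $j=2^N$. Since $\sum_N2^N4^{-N}<\infty$, we have $\inf_kr_k=r-o(1)$. For large $N_0$ it follows that
\[
r2^{-N-2}\le\lambda_k-7\rho_N\le\lambda_k\le2^{1-N}.
\]
Let $\tau_{k_0}:=0$ and $\tau_{k+1}:=\tau_k+(\lambda_k-7\rho_N)/\eps_k$. Then $\tau_k\le\Theta_k$, and $\tau_k\to\infty$ because $\eps_k\le1$. Define
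\[
v(\tau):=v_k-\eps_k(\tau-\tau_k)d_k-2^{-k}1_{E_N'},\qquad \tau_k\le\tau<\tau_{k+1}.
\]
On this interval we have $v(\tau)\in\cV_k$, $\langle d_k,v(\tau)\rangle\ge7\rho_N$ and $\|v(\tau)\|\ge r_{k+1}$. The jump of $v$ at $\tau_{k+1}$ has norm at most $7\rho_N+2^{1-k}$. As $\sum_N2^N\rho_N<\infty$, the norms of all jumps of $\eta(\tau):=\eta[v(\tau)]$ add up to $o(1)$.

\emph{Step 3: the residual.} On $(\tau_k,\tau_{k+1})$ split $\eta'+\cM\eta$ into the term $\eps_k\Gamma^1_{F_k}[v]$ in the $u_1$ component and a remainder $R$. We have $v'=-\eps_kd_k$. By \eqref{Meta} and the two lemmas,
\[
\|R(\tau)\|\le C\eps_k\|d_k\|_{L^1}+2\eps_k\rho_N+\sum_{l>k}\eps_lC_l+\sum_{i:\,k_i>k}\delta_i\widetilde C_i .
\]
Here $\|d_k\|_{L^1}\le2h_N^{1/2}$. The term with index $l$ is present only before time $\Theta_l$, and the term with index $i$ only before time $\Theta_{k_i}$. Consequently
\[
\int_0^\infty\|R\|\,d\tau\le4\sum_{N\ge N_0}(Ch_N^{1/2}+\rho_N)+\sum_{l>k_0}2^{-l}+\sum_{i:\,k_i>k_0}2^{-i}=o(1).
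\]

\emph{Step 4: the true trajectory.} Let $\xi(\tau):=S_I(\tau)\eta(0)$ and $\Delta:=\|\xi-\eta\|$. By \eqref{strongu1}, a.e.\ on $(\tau_k,\tau_{k+1})$,
\[
\tfrac12(\Delta^2)'\le-2\|u_1-e^t\|^2+\eps_kC_k\|u_1-e^t\|+\|R\|\Delta\le\eps_k^2C_k^2+\|R\|\Delta .
\]
The first term on the right has total integral at most $\sum_{k\ge k_0}\eps_kC_k^2=o(1)$. Let $M:=\sup_{[0,\tau]}\Delta$. A jump of $\eta$ of norm $s$ raises $\Delta^2$ by at most $2Ms$. Since $\Delta(0)=0$, integration gives $M^2\le o(1)+o(1)M$. Thus $\sup_{\tau\ge0}\Delta=o(1)$, and
\[
\|u(\tau)-u_\star\|\ge\|v(\tau)\|-\Delta(\tau)\ge r-o(1)\qquad\text{for all }\tau\ge0 .
\]
Finally, $\|\eta(0)-\xi_\star\|\le\|v(0)\|+C\|v(0)\|_{L^1}=r+o(1)$. Taking $N_0$ large proves (b).
\end{proof}

\begin{obs}
For $\eps<r$ these trajectories converge weakly but not strongly, so their orbits are not relatively compact. By contractivity, the same is true for an open set of initial values.
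\end{obs}

\section{Conclusions and Outlook}

For a strictly convex problem that has a solution, the primal-dual gradient dynamics converge from every initial value in the sense of Theorem \ref{thm:conv}. Smoothness, growth conditions and controllability play no role in this. The only obstruction to convergence of the shifted Hamiltonian to zero is concentration of the control near times where the optimal control is unbounded, and one such time can suffice. Theorem \ref{thm:counter} shows sharpness over the class of costs; it does not assert that every problem with an unbounded optimal control has a nonconvergent trajectory. State constraints are a natural next step. There the costate may jump, so the uniform convergence behind \eqref{barrier} would need a substitute.

\appendix
\section{Proofs}

\subsection{A proof of Proposition \ref{prn:max}}\label{app:max}

Monotonicity is \eqref{mono}. Given $h\in\cX$, we must solve $\xi+\cM\xi\ni h$. After subtracting $e^{At}x_0$ from $x$, the operator $\cM_\lambda$, $\lambda>0$, is the sum of a monotone Lipschitz map and the linear operator $-J$ of \cite{IS}. The latter is skew-adjoint and maximal monotone \cite[Proposition 1]{IS}. By Theorem \ref{thm:brezis} there is $\xi_\lambda$ with $\xi_\lambda+\cM_\lambda\xi_\lambda=h$.

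For the constant triple $\xi^0=(x_0,u^0,0)$, monotonicity gives $\|\xi_\lambda-\xi^0\|\le\|h-\xi^0-\cM_\lambda\xi^0\|$. This is bounded in $\lambda$, because $\partial K_\Omega(x_0,u^0)\supset\partial K(x_0,u^0)\ne\varnothing$. Lemma \ref{lem:comp} and the Dunford--Pettis theorem yield a sequence $\lambda\to0$ along which
\[
(x_\lambda,p_\lambda)\to(x,p)\text{ uniformly},\qquad (\dot x_\lambda,u_\lambda,b_\lambda)\rightharpoonup(\dot x,u,b)\text{ in }L^2,\qquad a_\lambda\rightharpoonup a\text{ in }L^1 .
\]
The linear equations and boundary conditions of Definition \ref{def:M} pass to the limit, with $f=h-\xi$. It remains to show that $g=(a,b)\in\partial K_\Omega(z)$ a.e.

From $b_\lambda=h_2-B^\top p_\lambda-u_\lambda$ and weak lower semicontinuity of the norm we get $\limsup\int g_\lambda^\top z_\lambda\le\int g^\top z$. For $\lambda\le\nu\le1$,
\[
K_\nu(z_\lambda)+K_\Omega^*(g_\lambda)\le K_\lambda(z_\lambda)+K_\lambda^*(g_\lambda)=g_\lambda^\top z_\lambda .
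\]
Integrate and let $\lambda\to0$, using weak lower semicontinuity. Then let $\nu\to0$, using monotone convergence. The result is $\int_0^T(K_\Omega(z)+K_\Omega^*(g)-g^\top z)\,dt\le0$. The integrand is nonnegative by the Fenchel--Young inequality, so it vanishes a.e. This is the required inclusion.

Clearly $D(\cM)\subset\cX_\Omega$. Conversely, let $x,p\in H^1$ satisfy the boundary conditions, and let $u$ be bounded with values in $\Omega$. The element of least norm in $\partial K(x,u)$ is a bounded measurable function of $t$, so $(x,u,p)\in D(\cM)$. Such triples are dense in the closed set $\cX_\Omega$. \qed

\subsection{A proof of Proposition \ref{prn:eq}}\label{app:eq}

(a) Apply \eqref{vi} with $f=0$ and $L\tilde z=0$.

(b) For $\lambda>0$, apply Theorem \ref{thm:brezis} with the inner product weighted by $\operatorname{diag}(I,I,\lambda I)$. It gives $\xi_\lambda=(z_\lambda,p_\lambda)$ with $(z_\star-z_\lambda,-\lambda p_\lambda)\in\cM\xi_\lambda$. By \eqref{vi},
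\begin{equation}\label{pen}
\cJ(z_\lambda)+\langle z_\lambda-z_\star,z_\lambda-\tilde z\rangle+\lambda\|p_\lambda\|^2+\langle p_\lambda,L\tilde z\rangle\le\cJ(\tilde z),\qquad\tilde z\in\mathcal Z .
\end{equation}
Choose $\tilde z$ with control $u^0$ and $L\tilde z=p_\lambda/\|p_\lambda\|$, or $L\tilde z=0$ if $p_\lambda=0$. These $\tilde z$ are bounded in $L^\infty$. Since $\cJ(z)\ge-C(1+\|z\|)$, \eqref{pen} shows that $\xi_\lambda$ is bounded.

Along a sequence $\lambda\to0$ we thus have $\xi_\lambda\rightharpoonup(\bar z,p_\star)$. The pair $\bar z$ is feasible, because $Lz_\lambda=-\lambda p_\lambda\to0$. Taking $\tilde z=z_\star$ in \eqref{pen} gives
\[
\limsup\|z_\lambda-z_\star\|^2\le\cJ(z_\star)-\cJ(\bar z)\le0 .
\]
By Theorem \ref{thm:brezis}(a), $0\in\cM(z_\star,p_\star)$. If $K$ is differentiable in $x$, then $a_\star=K_x(z_\star)$, and $p_\star$ is determined by $\dot p_\star=-A^\top p_\star-a_\star$ and $p_\star(T)=0$.

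(c) The set $\Sigma$ is closed by definition. The function $H(t,u):=K(x_\star(t),u)+p_\star(t)^\top Bu$ is continuous. Since $b_\star=-B^\top p_\star$, the value $u_\star(t)$ minimizes $H(t,\cdot)$ over $\Omega$ for a.e.\ $t$.

Suppose that $H(t_0,\cdot)$ has a minimizer $\hat u$ in $\Omega$. By strict convexity, $H(t_0,u)>H(t_0,\hat u)$ on the compact set $\{u\in\Omega:|u-\hat u|=1\}$. This inequality persists for $t$ near $t_0$. By convexity, every minimizer of $H(t,\cdot)$ then lies within distance $1$ of $\hat u$. So $t_0\notin\Sigma$, and in particular $|\Sigma|=0$.

If $\Omega$ is bounded, a minimizer exists for every $t_0$. In the superlinear case the same holds, because $K(x,u)\ge2K(0,(u+u^0)/2)-K(-x,u^0)$ makes $H(t_0,\cdot)$ coercive on $\Omega$. \qed

\subsection{A proof of Lemma \ref{lem:F}}\label{app:F}

We first construct a \emph{switch} with data $(E,\alpha,\beta,\gamma)$, where $E\subset(0,1)$ is a compact interval, $\alpha\in\R$, $\beta\ge0$ and $\gamma>0$. Take a smooth convex $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[\gamma,\infty)$. Take a smooth cutoff $0\le\kappa\le1$ supported in $E$. Since $w$ is bounded and $\dot w$ is bounded below, there is $M$ with $\alpha x_2-\beta u_2+\gamma\le M$ along $z[v]$ for all $v\in\cV$. Put
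\[
Y:=\Psi(\alpha x_2-\beta u_2+c(x_1)),\qquad c(e^t):=-\kappa\,(\alpha w-\beta\dot w+\gamma)-(1-\kappa)M .
\]
Along $z[v]$, $v\in\cV$, the argument of $\Psi$ is at most $\alpha y-\beta v-\gamma$. Equality holds where $\kappa=1$, and the argument is negative where $\kappa=0$. Let $\sigma(t)\in[0,1]$ be the corresponding value of $\Psi'$. Then $(Y_{x_2},Y_{u_2})=\sigma\,(\alpha,-\beta)$, $\sigma=0$ outside $E$, and:
\begin{enumerate}
\item[(S1)] if $\alpha y-\beta v\le\gamma$ a.e.\ on $E$, then $\nabla Y(z[v])=0$ a.e.\ on $(0,1)$;
\item[(S2)] if $\alpha y-\beta v\ge2\gamma$ a.e.\ on $E$, then $\sigma=1$ a.e.\ on $\{\kappa=1\}$.
\end{enumerate}

Now let $\alpha:=h_N^{-1/2}\sin\theta_j$ and $\beta:=h_{N+1}^{1/2}\cos\theta_j$. Let $Y_1$ and $Y_2$ be switches with data $(I_{N+1},\alpha,\beta,3\rho_N)$ and $(E_N,-1,0,2^{-k-1}h_{N+1})$, respectively. Define
\[
F_k:=(Y_1+\alpha Y_2)/h_{N+1}.
\]
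Suppose that $v\in\cV_l$, where $l$ has the same first index $N$ as $k$. On $I_{N+1}$ we have $|y-h_N^{1/2}\langle v,\phi_N\rangle|\le h_{N+1}^{1/2}$ and $\beta v=\cos\theta_j\langle v,\phi_{N+1}\rangle$. Hence
\begin{equation}\label{read}
|\alpha y-\beta v-\langle d_k,v\rangle|\le\rho_N\quad\text{a.e. on }I_{N+1}.
\end{equation}

(a) For $v=0$, (S1) applies to both switches. Let $v\in\cV_l$ with $l>k$. Then $-y\le2^{-k-1}h_{N+1}$ everywhere, so (S1) applies to $Y_2$. If $l$ has first index $N$, then $\langle d_k,v\rangle=\varrho\sin(\theta_j-\theta)\le0$, and \eqref{read} gives (S1) for $Y_1$. If its first index is larger, then $y\le2h_{N+1}^{1/2}$ and $v\ge-1$. So $\alpha y-\beta v\le3\rho_N$, and (S1) applies again.

(b) By \eqref{read}, (S2) applies to $Y_1$. It also applies to $Y_2$, because $y=-2^{-k}h_{N+1}$ on $E_N$. We have
\[
\Gamma^2_{F_k}[v](t)=-\frac{\beta}{h_{N+1}}\sigma_1(t)+\frac{\alpha}{h_{N+1}}\int_t^1(\sigma_1-\sigma_2)\,ds .
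\]
Replace $\sigma_1$ and $\sigma_2$ by $1_{I_{N+1}}$ and $1_{E_N}$. The first term becomes $-\cos\theta_j\,\phi_{N+1}$. The second equals $\alpha$ on $I_N$, lies in $[0,\alpha]$ on $E_N\cup I_{N+1}$, and vanishes elsewhere. Their sum is therefore within $\alpha(2h_{N+1})^{1/2}\le\sqrt2\rho_N$ of $d_k$ in $L^2$. Choose the two cutoffs equal to $1$ on all but a sufficiently small part of their intervals. By (S2), the replacement error is then at most $(2-\sqrt2)\rho_N$, uniformly in $v$. \qed

\subsection{A proof of Lemma \ref{lem:G}}\label{app:G}

Let $\omega(s):=\exp(-s-4/s)$ for $s>0$ and $\omega(s):=0$ for $s\le0$. Then $\omega'>0$ on $(0,2)$. Take a smooth cutoff $0\le\kappa\le1$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\psi$ and $\chi$ vanish on $(-\infty,0]$ and satisfy $\psi''=\omega$ and $\chi''=\kappa\omega'$. Both are smooth and convex with bounded derivatives of every positive order. Moreover $\psi''>0$ on $(0,\infty)$, $\chi''>0$ on $(0,1]$, and $\chi'=\psi''$ on $(-\infty,1]$.

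Put $s_i:=1-2/i$. Choose $\underline u_i,\overline w_i\in C^\infty([0,1])$ with $\underline u_i\le\dot w$ and $\overline w_i\ge w$ on $[0,1)$, with equality in both on $[0,s_i]$. Since $\dot w\to+\infty$, there is also a smooth $\gamma_i:\R\to\R$ with
\[
\gamma_i=i\ \text{ outside }(1-1/i,e),\qquad \gamma_i(e^t)\le\dot w(t)-|w(t)|-2\ \text{ for }0\le t<1 .
\]
Define, with $t=\log x_1$ in the first two offsets when $x_1\in[1,e]$,
\begin{align*}
\widetilde G_i:={}&\psi\Bigl(s_i-t-\frac{u_2-\underline u_i(t)}i\Bigr)+\chi\Bigl(s_i-t+\frac{x_2-\overline w_i(t)}i\Bigr)\\
&+\psi\bigl(x_2-u_2+\gamma_i(x_1)\bigr)+\psi\bigl(-x_2-u_2+\gamma_i(x_1)\bigr).
\end{align*}

(a) Let $v\in\cV$ vanish on $[0,1-1/i]$. Along $z[v]$ the last two arguments are nonpositive. The first two equal $s_i-t$ for $t\le s_i$. They are at most $s_i-t\le0$ on $[s_i,1-1/i]$, and at most $s_i-t+1/i\le0$ on $[1-1/i,1)$. Thus $\nabla\widetilde G_i(z[v])=\nabla\widetilde G_i(z[0])$, which is a smooth function of $t$ vanishing for $t\ge s_i$. In particular,
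\[
\Gamma^2_{\widetilde G_i}[v](t)=-\frac1i\psi'(s_i-t)+\frac1i\int_t^1\psi''(s_i-s)\,ds=0 .
\]
Choose $c_0\in C_c^\infty(\R)$ with $c_0'(e^t)=-\partial_{x_1}\widetilde G_i(z[0](t))$, and put $G_i:=\widetilde G_i+c_0(x_1)$. Then both components of $\Gamma_{G_i}[v]$ vanish.

(b) Fix a point of $\R^4$. If $x_1\in[1,e)$, the first two arguments tend to $1-\log x_1\in(0,1]$ as $i\to\infty$. The first two terms then make $G_i$ curved for large $i$. Otherwise $\gamma_i(x_1)=i$ for large $i$, and the last two terms do so. \qed

\end{document}
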